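# A Short Convergence Proof for First-Order Federated Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Dhaipule, Tan, Ling and Gao state that FedSVRBGD-FO, a first-order method for federated bilevel optimization, reaches an $\epsilon$-stationary point in $O(\kappa^{10}/(N\epsilon^5))$ iterations. We give a short, self-contained proof under their assumptions, with the same order for every hyperparameter. A loop of four linear inequalities between root-mean-square errors replaces their potential function. We use the same warm start as their proof. We also use two synchronization conventions on which their proof relies but which their pseudocode omits. A counterexample shows that the statement is false for the pseudocode executed without these conventions.

## 1 Introduction

Consider $N$ devices that jointly solve
$$
\min_{x\in\mathbb R^{d_x}}\mathcal L(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
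$$
where $f=\frac1N\sum_n f^{(n)}$ and $g=\frac1N\sum_n g^{(n)}$. Device $n$ can sample gradients of $f^{(n)}$ and $g^{(n)}$. The function $g$ is strongly convex in $y$, while $f$ may be nonconvex.

Zhang et al. [1] proposed FedSVRBGD-FO for this problem. It uses no second derivatives, has constant learning rates, and communicates every $p$ iterations. Their main result [1, Theorem 4.8] gives $O(\kappa^{10}/(N\epsilon^5))$ iterations and $O(\kappa^9/\epsilon^4)$ communication rounds. Three features make its proof long.

- Six gradient estimators are tracked, each with an estimation error and a consensus error.
- The errors are combined in a nine-term potential function with eight weights.
- The squared update directions are cancelled against negative terms of the potential, which leads to 23 inequalities on the hyperparameters.

None of these steps is needed. The estimators can be stacked into one, whose average approximates $(\nabla\mathcal L,0,0)$. The approximation error is $O(\epsilon)$ plus a small multiple of the estimator's own size, so the triangle inequality completes the argument. Our contributions are as follows.

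- We prove the convergence rate from four short lemmas, using only textbook facts. No lemma of [1] is used, nor the smoothness of the penalized value function that [1] imports from [2].
- We account for the jump of the local iterates at synchronization, which [1] leaves out. We also show that the treatment of synchronization can decide whether the theorem is true.

## 2 Related Works

### 2.1 Stochastic Bilevel Optimization

Ghadimi and Wang [3] proved that $\mathcal L$ is smooth. Kwon et al. [4] bounded the gradient bias of the penalty reformulation and obtained an $\epsilon^{-5}$ rate with variance reduction. Chen, Ma and Zhang [2] sharpened the analysis of the penalty. Our Lemma 1 consists of known estimates from [3, Lemma 2.2] and [4, Lemma 3.1], proved along the same lines. Chen, Yang, Hu and Yang [5] recently reached $O(\epsilon^{-4})$ with a different single-machine algorithm.

Closing a loop of norm inequalities is the small-gain method of control theory. Nedić, Olshevsky and Shi [6] applied it to distributed optimization. Olshevsky and Gharesifard [7] applied it to the time-averaged errors of single-timescale actor–critic, which is the closest precedent for our approach.

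### 2.2 Federated Stochastic Bilevel Optimization

Earlier federated bilevel methods, such as [8, 9], use second derivatives. FedSVRBGD-FO instead combines the penalty of [4] with the STORM estimator of Cutkosky and Orabona [10]. Local STORM was analyzed for minimization in [11] and for minimax problems in [12]. The one-step recursions in our Lemmas 2 and 3 are standard in that literature.

Zhang, Yu, Lu and Gao [13] report better dependence on $\kappa$ for a different, doubly smoothed algorithm. We know of no analysis of FedSVRBGD-FO other than [1].

## 3 Algorithm Design

### 3.1 Problem Definition

For a penalty $\lambda>0$, let $y_\lambda^*(x)$ minimize $f(x,\cdot)+\lambda g(x,\cdot)$. The algorithm maintains $w=(x,y,z)$, which is meant to track
$$w^*(x)=(x,\ y_\lambda^*(x),\ y^*(x)).$$
Device $n$ uses the stochastic vector field
$$
G^{(n)}(w;\xi)=\begin{pmatrix}
\nabla_1f^{(n)}(x,y;\xi)+\lambda\nabla_1g^{(n)}(x,y;\xi)-\lambda\nabla_1g^{(n)}(x,z;\xi)\\
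\nabla_2f^{(n)}(x,y;\xi)+\lambda\nabla_2g^{(n)}(x,y;\xi)\\
\lambda\nabla_2g^{(n)}(x,z;\xi)
\end{pmatrix}.
$$
Write $G^{(n)}(w)$ for its expectation and $G=\frac1N\sum_nG^{(n)}$. For a family $w=(w^{(n)})_n$ of local points, write $\mathbf G(w;\xi)=(G^{(n)}(w^{(n)};\xi^{(n)}))_n$ and $\mathbf G(w)=(G^{(n)}(w^{(n)}))_n$. A bar denotes the average over devices.

### 3.2 The Algorithm

For $i\in\{x,y,z\}$, put $\gamma_i=\alpha_i\eta$ and $a_i=\beta_i\eta^2\in(0,1]$. Let $\Gamma$ and $A$ be the diagonal matrices that multiply block $i$ by $\gamma_i$ and $a_i$. Let $\Pi_t$ replace each member of a family by the average if $p\mid t$, and be the identity otherwise.

The estimator updates in [1, Algorithm 1] are linear, so they combine into one update for $m=(m_x,m_y,m_z)$. We read that algorithm with two conventions.

- **(C1)** The initial estimators are averaged, like those at every other multiple of $p$. The proof of [1, Lemma A.9] uses this when it starts every round from zero disagreement.
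- **(C2)** When $p\mid t$, the pseudocode assigns $w_t$ twice, before and after averaging. The updates that produce $m_t$ and $m_{t+1}$ use the same one of these two values. Telescoping [1, Lemma A.5] requires this. We allow either value.

The algorithm is then
$$
\begin{aligned}
w_{t+1}&=\Pi_t'\,(w_t-\Gamma m_t),\\
m_{t+1}&=\Pi_{t+1}\big[(I-A)\big(m_t-\mathbf G(w_t;\xi_{t+1})\big)+\mathbf G(w_{t+1};\xi_{t+1})\big].
\end{aligned}\tag{2}
$$
All devices start at $w_0$, and $m_0$ is the average of $B$ samples of $G^{(n)}(w_0;\xi)$ from each device.

Using the value before averaging gives $\Pi_t'=\Pi_t$, since $\Pi_tm_t=m_t$. This keeps the printed order of operations and is how [11] synchronizes. Using the value after averaging gives $\Pi_t'=\Pi_{t+1}$. Neither convention changes the order of the sample or communication cost.

## 4 Convergence Analysis

### 4.1 Assumption

We use Assumptions 4.1–4.5 of [1]. Stochastic gradients are unbiased, and samples are independent across devices and iterations. A stochastic function $h$ is *$L$-smooth in expectation* if $\mathbb E\|\nabla h(u;\xi)-\nabla h(v;\xi)\|^2\le L^2\|u-v\|^2$.

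**Assumption 1.** Each $f^{(n)}$ is $L_f$-smooth in expectation, and $\|\nabla_2f^{(n)}\|\le C_f$.

**Assumption 2.** Each $g^{(n)}$ is $L_{g,1}$-smooth in expectation, and $\nabla^2g$ is $L_{g,2}$-Lipschitz.

**Assumption 3.** Each $g^{(n)}(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 4.** Every stochastic gradient has variance at most $\sigma^2$.

**Assumption 5.** For $h\in\{f,g\}$, we have $\frac1N\sum_n\|\nabla h^{(n)}-\nabla h\|^2\le\delta^2$ everywhere.

Set $\ell=\max\{C_f,L_f,L_{g,1},L_{g,2}\}$ and $\kappa=\ell/\mu\ge1$. As in the proof in [1], we take $\lambda\ge\max\{1,2L_f/\mu\}$ and an objective that is bounded below. Define
$$
\Delta=\mathcal L(x_0)-\inf\mathcal L,\qquad r_0^2=\mathbb E\|w_0-w^*(x_0)\|^2 .
$$

### 4.2 Convergence Rate

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $\epsilon\in(0,1)$. Run (2) with*
$$
\lambda=\Theta\Big(\frac{\kappa^3}{\epsilon}\Big),\quad
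\beta_x,\beta_y,\beta_z=\Theta\Big(\frac1N\Big),\quad
\alpha_x=\Theta\Big(\frac{c^2}{\lambda\kappa^3}\Big),\quad
\alpha_y,\alpha_z=\Theta\Big(\frac{c}{\lambda\kappa}\Big),
$$
$$
\eta=\Theta\Big(\frac{N\epsilon^2}{\kappa^4}\Big),\quad
1\le p=O\Big(\frac{\kappa}{N\epsilon}\Big),\quad
B=\Theta\Big(\frac{\kappa^6}{N\epsilon^3}\Big),\quad
T=\Theta\Big(\frac{\kappa^{10}}{N\epsilon^5}\Big).
$$
*The implied constants are arbitrary, and the constant $c>0$ is sufficiently small in terms of them and $\ell$. Then*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\bar x_t)\|^2\le C\big[(1+\Delta+\sigma^2+\delta^2)\epsilon^2+\kappa^2\epsilon\,r_0^2\big],\tag{3}
$$
*where $C$ depends only on $\ell$, $c$ and the implied constants.*

**Remark 1.** The last step of the proof in [1] assumes $r_0^2=O(\epsilon^2)$. It obtains $O(\epsilon^2)+O(\kappa^2\epsilon^3)$, which is reported as $O(\epsilon^2)$. With that initialization, (3) is the same bound. Taking $p=\Theta(\kappa/(N\epsilon))$ gives $O(\kappa^9/\epsilon^4)$ communication rounds.

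The conventions cannot simply be dropped. By *in-place execution* we mean the literal pseudocode of [1]. There $m_0$ is not averaged, $m_t$ uses $w_t$ before averaging, and $m_{t+1}$ uses it after averaging.

**Proposition 1.** *Let $N=2$, and take hyperparameters of the orders in Theorem 1, with $p=\Theta(1/\epsilon)$ and any constants.*

1. *For every small $\epsilon$, there is a noise-free instance on which in-place execution makes the left side of (3) $\Omega(\epsilon)$. It satisfies Assumptions 1–5 with absolute constants, and has $\Delta=0$ and $r_0=O(\epsilon)$.*
2. *If $\alpha_y/\alpha_z$ is a constant other than $1$, a single such instance works for all small $\epsilon$. It has $r_0=0$, and every local Hessian $\nabla^2g^{(n)}$ is Lipschitz.*

**Remark 2.** The sufficient conditions in [1] allow $\alpha_y\ne\alpha_z$. Part 1 uses Assumption 2 as printed there, which requires a Lipschitz Hessian only of the average $g$. We do not settle in-place execution when $\alpha_y=\alpha_z$ and the local Hessians are also uniformly Lipschitz.

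### 4.3 Proof Sketch

Measure all quantities in root mean square over time, devices and randomness. Let $M$ be the size of $\bar m_t$, $S$ the length of a local step, $E$ the error of $\bar m_t$ as an estimate of $G(\bar w_t)$, and $R$ the distance from $\bar w_t$ to $w^*(\bar x_t)$. With $\gamma=\max_i\gamma_i$, and omitting the term in $r_0$, we show that
$$
\frac S\gamma\lesssim M+\epsilon,\qquad
\kappa E\lesssim c\,\frac S\gamma+\epsilon,\qquad
\lambda R\lesssim\kappa E+cM,\qquad
M\lesssim E+\lambda R+\frac\epsilon c .
$$
The first three inequalities are Lemmas 2–4. The fourth comes from inexact gradient descent on $\mathcal L$. Together they give $M\lesssim cM+\epsilon/c$, which bounds every error when $c$ is small.

The full proof is in Appendices A.1 and A.2. Appendix A.3 proves Proposition 1 and is not used for the theorem.

## 5 Conclusions

FedSVRBGD-FO can be analyzed as inexact gradient descent on the bilevel objective, driven by a single STORM estimator. Its errors form one feedback loop with small gain, so no potential function is required. An implementation should follow (C1) and (C2) for the guarantee to apply.

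## References

[1] Y. Zhang, R. Dhaipule, C. C. Tan, H. Ling, H. Gao. Federated stochastic bilevel optimization with fully first-order gradients. arXiv:2609.16350.

[2] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.

[3] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[4] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. arXiv:2301.10945.

[5] X. Chen, M. Yang, Q. Hu, T. Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. arXiv:2610.07290.

[6] A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. arXiv:1607.03218.

[7] A. Olshevsky, B. Gharesifard. A small gain analysis of single timescale actor critic. arXiv:2203.02591.

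[8] H. Gao. On the convergence of momentum-based algorithms for federated bilevel optimization problems. arXiv:2204.13299.

[9] D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. ICML 2022.

[10] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS 2019.

[11] P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, P. K. Varshney. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. arXiv:2106.10435.

[12] X. Wu, J. Sun, Z. Hu, A. Zhang, H. Huang. Solving a class of non-convex minimax optimization in federated learning. arXiv:2310.03613.

[13] X. Zhang, P. Yu, Z. Lu, H. Gao. Smoothed gradient method for nonconvex federated stochastic bilevel optimization. arXiv:2610.05290.

## A Appendix

### A.1 Fundamental Lemmas

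For a sequence $u=(u_t)$ of random families, define
$$
|u_t|^2=\frac1N\sum_{n=1}^N\mathbb E\|u_t^{(n)}\|^2,\qquad
\|u\|_T^2=\frac1T\sum_{t=0}^{T-1}|u_t|^2,\qquad u_t^\perp=u_t-\bar u_t .
$$
A single vector counts as a constant family. The maps $u\mapsto\bar u$ and $u\mapsto u^\perp$ are orthogonal projections. With $s_t=w_{t+1}-w_t$, put
$$
M=\|\bar m\|_T,\quad S=\|s\|_T,\quad E=\|\bar m-G(\bar w)\|_T,\quad R=\|\bar w-w^*(\bar x)\|_T .
$$
Let $\gamma=\max_i\gamma_i$, $a_-=\min_ia_i$, $a_+=\max_ia_i$ and $\Lambda=3\lambda\ell$.

We use two facts about nonnegative scalar sequences.

- **(F1)** If $u_{t+1}^2\le(1-q)u_t^2+v_t^2$ with $0<q\le1$, then $\|u\|_T\le(u_0/\sqrt T+\|v\|_T)/\sqrt q$. This follows by summing over $t$.
- **(F2)** If $u_t\le v_{t-1}+\dots+v_{t-p}$, where $v_j=0$ for $j<0$, then $\|u\|_T\le p\|v\|_T$. This is the triangle inequality.

Up to signs and placement of coordinates, $G^{(n)}$ is the sum of $\nabla f^{(n)}(x,y)$, $\lambda\nabla g^{(n)}(x,y)$ and $\lambda\nabla g^{(n)}(x,z)$. Hence it is $\Lambda$-Lipschitz in mean square, its variance is at most $(3\lambda\sigma)^2$, and $\frac1N\sum_n\|G^{(n)}-G\|^2\le(3\lambda\delta)^2$. By induction, all iterates are square integrable, so the norms above are finite.

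Rewrite the estimator update as
$$
m_{t+1}=\Pi_{t+1}\big[(I-A)m_t+A\mathbf G(w_t)+\zeta_t\big],\tag{4}
$$
where
$$
\zeta_t=\mathbf G(w_{t+1};\xi_{t+1})-\mathbf G(w_t;\xi_{t+1})+A\big(\mathbf G(w_t;\xi_{t+1})-\mathbf G(w_t)\big).
$$
Since $w_{t+1}$ is determined before $\xi_{t+1}$ is drawn,
$$
\|\zeta\|_T\le\Lambda S+3a_+\lambda\sigma.\tag{5}
$$

**Lemma 1 (known estimates).** *The map $x\mapsto(y_\lambda^*(x),y^*(x))$ is $4\kappa$-Lipschitz, $\nabla\mathcal L$ is $8\ell\kappa^3$-Lipschitz, and*
$$
\|G(w^*(x))-(\nabla\mathcal L(x),0,0)\|\le3\ell\kappa^3/\lambda .
$$

*Proof.* If a function is $L'$-smooth and $\mu'$-strongly convex in $y$, its minimizer over $y$ is $L'/\mu'$-Lipschitz in $x$. The function $f+\lambda g$ is $\lambda\mu/2$-strongly convex in $y$ and $(L_f+\lambda\ell)$-smooth. So $y_\lambda^*$ is $3\kappa$-Lipschitz, and $y^*$ is $\kappa$-Lipschitz.

Let $J=\nabla_{12}^2g$ and $H=\nabla_{22}^2g$. Implicit differentiation gives $\nabla\mathcal L(x)=(\nabla_1f-JH^{-1}\nabla_2f)(x,y^*(x))$. As a function of $(x,y)$, $JH^{-1}$ is bounded by $\kappa$ and is $(\kappa+\kappa^2)$-Lipschitz. Thus $\nabla_1f-JH^{-1}\nabla_2f$ is $\ell(1+\kappa)^2$-Lipschitz, and $\nabla\mathcal L$ is $\ell(1+\kappa)^3$-Lipschitz.

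By optimality, $G(w^*(x))=(v,0,0)$ for some $v$. Also, $d=y_\lambda^*-y^*$ satisfies $\mu\|d\|\le\|\nabla_2g(x,y_\lambda^*)\|\le\ell/\lambda$. Taylor expansion at $(x,y^*)$ gives
$$
(v,0)=\nabla f(x,y_\lambda^*)+\lambda\big(\nabla g(x,y_\lambda^*)-\nabla g(x,y^*)\big)=\nabla f(x,y^*)+\lambda(Jd,Hd)+\varrho,
$$
with $\|\varrho\|\le\ell\|d\|+\lambda\ell\|d\|^2/2\le3\ell\kappa^2/(2\lambda)$. Apply the matrix $[I,\,-JH^{-1}]$, whose norm is at most $2\kappa$. It sends $(v,0)$ to $v$, $\nabla f(x,y^*)$ to $\nabla\mathcal L(x)$, and $(Jd,Hd)$ to $0$. ∎

**Lemma 2 (local steps).** *We have $\|w^\perp\|_T\le pS$. If $(1+pa_+)p^{3/2}\gamma\Lambda\le\frac12$, then*
$$
S\le2\gamma M+6\gamma p^{3/2}a_+\lambda(\sigma+\delta).
$$

*Proof.* Each of $w_t^\perp$ and $m_t^\perp$ vanishes at $t=0$ and at least once in any $p$ consecutive iterations. Since $w_{t+1}^\perp=w_t^\perp+s_t^\perp$, (F2) gives the first claim.

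Comparison with $\mathbf G(\bar w_t)$ gives $|\mathbf G(w_t)^\perp|\le3\lambda\delta+\Lambda|w_t^\perp|$. So (4) implies
$$
|m_{t+1}^\perp|\le|m_t^\perp|+a_+\big(3\lambda\delta+\Lambda|w_t^\perp|\big)+|\zeta_t| .
$$
Unroll this to the last averaging, and use (F2), (5) and the first claim:
$$
\|m^\perp\|_T\le p\big[(1+pa_+)\Lambda S+3a_+\lambda(\sigma+\delta)\big].\tag{6}
$$

At every step, $\bar s_t=-\Gamma\bar m_t$. If $\Pi_t'$ is the identity, then $s_t^\perp=-\Gamma m_t^\perp$. Otherwise $s_t^\perp=-w_t^\perp$, which is the sum of $\Gamma m_j^\perp$ over the at most $p-1$ local steps since the previous averaging or the start. These blocks of steps are disjoint, so Cauchy–Schwarz gives
$$
\|s^\perp\|_T^2\le\big(1+(p-1)\big)\gamma^2\|m^\perp\|_T^2 .
$$
Hence $S\le\gamma M+\gamma\sqrt p\,\|m^\perp\|_T$. Insert (6) and move the term in $S$ to the left. ∎

**Lemma 3 (estimation).**
$$
E\le\Big(p+\frac1{\sqrt{Na_-}}\Big)\Lambda S+\frac{3\lambda\sigma}{\sqrt{Na_-}}\Big(a_++\frac1{\sqrt{BT}}\Big).
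$$

*Proof.* Let $e_t=\bar m_t-\overline{\mathbf G(w_t)}$, and let $\mathbb E_t$ denote expectation over $\xi_{t+1}$ given the past. Since $\mathbb E_t\zeta_t=\mathbf G(w_{t+1})-\mathbf G(w_t)$, averaging (4) gives
$$
e_{t+1}=(I-A)e_t+\bar\zeta_t-\mathbb E_t\bar\zeta_t .
$$
The $\zeta_t^{(n)}$ are conditionally independent, so
$$
|e_{t+1}|^2\le(1-a_-)|e_t|^2+|\zeta_t|^2/N,\qquad |e_0|\le3\lambda\sigma/\sqrt{NB}.
$$
Bound $\|e\|_T$ by (F1) and (5). Then use $E\le\|e\|_T+\Lambda\|w^\perp\|_T\le\|e\|_T+p\Lambda S$. ∎

**Lemma 4 (tracking).** *Let $q=\frac{\lambda\mu}2\min\{\gamma_y,\gamma_z\}$. If $\gamma\Lambda\le1$, then*
$$
R\le\frac{r_0}{\sqrt{qT}}+\frac{\gamma E+4\kappa\gamma_xM}{q}.
$$

*Proof.* The last two blocks of $G$ are the gradients of $(f+\lambda g)(x,\cdot)$ and $\lambda g(x,\cdot)$. Both functions are $\lambda\mu/2$-strongly convex and $\Lambda$-smooth. At fixed $x$, exact gradient steps therefore multiply the distance to their minimizers by at most $1-q$.

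The actual step uses $\bar m_t$ in place of $G(\bar w_t)$, and by Lemma 1 the minimizers move by at most $4\kappa\gamma_x\|\bar m_t\|$. So $r_t=|\bar w_t-w^*(\bar x_t)|$ satisfies
$$
r_{t+1}\le(1-q)r_t+v_t,\qquad v_t=\gamma|\bar m_t-G(\bar w_t)|+4\kappa\gamma_x|\bar m_t| .
$$
By convexity, $r_{t+1}^2\le(1-q)r_t^2+v_t^2/q$. Apply (F1). ∎

### A.2 Proof of Theorem 1

Take $c\le1$. The symbols $\lesssim$ and $\asymp$ hide only $\ell$ and the implied constants of the theorem. In particular, they do not hide $c$. The parameter choices give
$$
\Lambda\asymp\lambda,\qquad\gamma\Lambda\asymp\frac{c\eta}\kappa,\qquad\gamma_x\asymp\frac{c\gamma}{\kappa^2},\qquad q\asymp\frac{\gamma\Lambda}\kappa,\qquad a_\pm\asymp\frac{\eta^2}N\asymp\frac1{\sqrt{BT}},
$$
$$
\frac{\lambda\eta}N\asymp\frac\epsilon\kappa,\qquad
\eta\le p\eta\le p^{3/2}\eta\lesssim\sqrt{\frac{\epsilon}{N\kappa^5}}\le1,\qquad
qT\asymp\frac{c\kappa^4}{\epsilon^3},\qquad\gamma_xT\asymp\frac{c^2}{\epsilon^2}.
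$$
Thus $(1+pa_+)p^{3/2}\gamma\Lambda\lesssim c$ and $\ell\kappa^3\gamma_x\lesssim c^2$. For small $c$, Lemmas 2–4 apply and $8\ell\kappa^3\gamma_x\le1$. The three lemmas give, in turn,
$$
S\lesssim\gamma\big(M+(\sigma+\delta)\epsilon\big),\qquad
\kappa E\lesssim c\,\frac S\gamma+\sigma\epsilon,\qquad
\Lambda R\lesssim\kappa\sqrt{\epsilon/c}\;r_0+\kappa E+cM .
$$

Let $b_t=\bar m_t-(\nabla\mathcal L(\bar x_t),0,0)$. Insert $G(\bar w_t)$ and $G(w^*(\bar x_t))$ between its two terms. Lemma 1 and the three bounds above yield
$$
\|b\|_T\le E+\Lambda R+\frac{3\ell\kappa^3}\lambda\le K(cM+\omega),\qquad
\omega=(1+\sigma+\delta)\epsilon+\kappa\sqrt{\epsilon/c}\;r_0,\tag{7}
$$
where $K$ does not depend on $c$.

Since $\bar x_{t+1}=\bar x_t-\gamma_x\bar m_{x,t}$ and $\mathcal L$ is $1/\gamma_x$-smooth,
$$
\mathcal L(\bar x_{t+1})-\mathcal L(\bar x_t)
\le-\gamma_x\langle\nabla\mathcal L(\bar x_t),\bar m_{x,t}\rangle+\frac{\gamma_x}2\|\bar m_{x,t}\|^2
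\le\frac{\gamma_x}2\big(\|b_t\|^2-\|\nabla\mathcal L(\bar x_t)\|^2\big).
$$
Sum over $t$, take expectations, and put $D=\sqrt{2\Delta/(\gamma_xT)}\asymp\sqrt\Delta\,\epsilon/c$. Then
$$
\|\nabla\mathcal L(\bar x)\|_T\le D+\|b\|_T,\qquad
M\le\|\nabla\mathcal L(\bar x)\|_T+\|b\|_T\le D+2\|b\|_T.\tag{8}
$$
If $c\le1/(4K)$, then (7) and (8) give $\|b\|_T\le D/2+2K\omega$. Therefore
$$
\|\nabla\mathcal L(\bar x)\|_T\le\tfrac32D+2K\omega,
$$
and squaring gives (3). ∎

### A.3 Proof of Proposition 1

Label the devices $\pm$. Take scalar variables, exact gradients, and
$$
f^\pm=\tfrac12x^2,\qquad g^\pm=\tfrac12y^2\pm(\chi(x,y)-y),\qquad w_0=(0,y_0,0),\quad y_0=O(\epsilon).
$$
Here $\chi$ is smooth, $\nabla\chi(0,0)=0$, $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le\frac12$. Assumptions 1–5 hold with absolute constants, $\mathcal L(x)=x^2/2$, and $G(w)=(x,\lambda y,\lambda z)$.

Put $h_y=\lambda\gamma_y$ and $h_z=\lambda\gamma_z$. These are $\Theta(\epsilon^2)$, while $\gamma_x=\Theta(\epsilon^3)$, $a_i=\Theta(\epsilon^4)$ and $T=\Theta(\epsilon^{-5})$.

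In a round that starts at time $k$, and until its closing average,
$$
m_t-\mathbf G(w_t)=(I-A)^{t-k}\big(m_k-\mathbf G(w_k)\big).\tag{9}
$$
In the first round the right side is zero. The steps have length $O(\epsilon^2)$, so the iterates and $\nabla\chi$ stay $O(\epsilon)$. Substituting this into the updates gives, before averaging,
$$
w_t^\pm=(0,\ y_0\pm th_y,\ \pm th_z)+O(\epsilon^2),\qquad t\le p.\tag{10}
$$

Let $u_t=\bar m_{x,t}-\bar x_t$ and $\theta=u_p$. It suffices to show that $|\theta|=\Theta(1)$ and that $|u_t-\theta|\le|\theta|/2$ for $\Theta(\epsilon^{-4})$ iterations after time $p$. Indeed,
$$
\bar x_{t+1}=(1-\gamma_x)\bar x_t-\gamma_xu_t,\tag{11}
$$
so $|\bar x_t|\ge|\theta|/4$ on all but the first $O(\epsilon^{-3})$ of these iterations. They form an $\Omega(\epsilon)$ fraction of the run.

**Part 1.** Let $y_0=ph_z$, $\tau=ph_y$ and $\chi(x,y)=\tau^2\phi(x/\tau,(y-y_0)/\tau)$. Here $\phi$ is a fixed smooth function supported in the disc of radius $\frac12$ about $(0,1)$, with $\|\nabla^2\phi\|\le\frac12$ and $\nabla\phi(0,1)=(\rho,0)$ for some $\rho>0$. Thus $\chi$ vanishes for $y\le y_0+\tau/2$.

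By (10), only $(x^+,y^+)$ lies in the support of $\chi$ at the end of the first round. Hence
$$
\bar m_p-G(\bar w_p)=(\lambda\tau\rho/2,\,0,\,0)+O(\epsilon),
$$
and $\theta=\Theta(1)$.

While later iterates avoid the support, $G^\pm=G\mp(0,\lambda,\lambda)$ is affine. By (9), $\bar m_t-G(\bar w_t)$ is then multiplied by $I-A$ at each step, so
$$
u_t=(1-a_x)^{t-p}\theta,\qquad\bar y_{t+1}=(1-h_y)\bar y_t+h_yO(\epsilon^2).
$$
Also by (9), $d_t=(y_t^+-y_t^-)/2$ starts each round at zero and obeys
$$
d_{t+1}=(1-h_y)d_t+h_y\big(1-(1-a_y)^{t-k}\big).
$$
So $0\le d_t\le pa_y$, and $y_t^\pm\le y_0+O(\epsilon^2)$ uniformly in $t$. The same bound holds for $z_t^\pm$. By induction the support is never met again, and the formula for $u_t$ proves the claim.

**Part 2.** Let $y_0=0$ and $\chi=\rho\phi$, where $\phi$ is a fixed smooth, compactly supported function equal to $xy$ on $[-1,1]^2$. The constant $\rho>0$ will be small, and the implied constants below do not depend on it.

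While the iterates stay in this square, the devices have equal $x,m_x$ and opposite $y,z,m_y,m_z$. Averaging resets the last four to zero. By (10), $\theta=\rho\big(\lambda p(h_y-h_z)+O(\epsilon)\big)$, so $|\theta|=\Theta(\rho)$. In later rounds, (9) for device $+$ reads
$$
u_t=(1-a_x)^{t-k}u_k+\rho\lambda(y_t-z_t),\qquad
m_{y,t}/\lambda=y_t+\rho(x_t-x_k)+O(p\epsilon^4),
$$
and likewise for $z$.

Let $V$ denote total variation over a round or an initial part of one. The second identity and $ph_y,ph_z=O(\epsilon)$ give
$$
V(y)+V(z)=O(\epsilon)\big(\rho V(x)+p\epsilon^4\big).\tag{12}
$$
If $|u_k|\le2|\theta|$, the first identity then gives $V(u)=O(\rho^2V(x)+\rho p\epsilon^4)$.

Let $U$ and $X$ be the total variations of $u$ and $x$ from time $p$ to a time $t\le\rho\epsilon^{-4}$. Summing over rounds gives $U=O(\rho^2X+\rho^2)$. The identity $m_{x,j+1}=(1-\gamma_x)m_{x,j}+u_{j+1}-u_j$ gives
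$$
X=\gamma_x\sum_{j=p}^{t-1}|m_{x,j}|\le|m_{x,p}|+U=O(\rho)+U .
$$
For small $\rho$, it follows that $X=O(\rho)$ and $U=O(\rho^2)\le|\theta|/2$.

By (11) and (12), these bounds up to time $t$ give $|x_{t+1}|\le2|\theta|$ and $y_{t+1},z_{t+1}=O(\epsilon)$. So the iterates stay in the square and $|u_k|\le2|\theta|$, by induction, for all $t\le\rho\epsilon^{-4}$. This proves the claim. ∎
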